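# Dueling Bandits with Near Ties: Sharper Regret Bounds for General Tournament Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramamohan, Rajkumar and Agarwal proved an anytime $O(\ln T)$ regret bound for dueling bandits whose winners are given by a tournament solution. Their bound divides the regret of each pair of arms by its squared margin, so one near tie between two poor arms makes it vacuous. We prove a bound that holds for every tournament solution and whose denominators are never smaller. For the top cycle, uncovered set, Banks set, minimal covering set and bipartisan set, the margin of a pair is replaced by the largest of that margin and the two arms' distances to winning. The leading constant is unchanged. When regret is measured by the distance to winning, this gives $\tilde O(\sqrt T)$ regret with no assumption on margins. We characterize the tournament solutions that admit this improvement, and find the minimax exponent of all the others. For the original margin-based regret measures, we show that the minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$ for the top cycle and $\Theta(T)$ for the uncovered and Banks sets.

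## 1 Introduction

In a stochastic dueling bandit problem, a learner repeatedly picks two of $K$ arms and sees the outcome of a noisy comparison between them. Arm $i$ wins against arm $j$ with an unknown probability $P_{ij}$. Learning the direction of this preference takes about $\Delta_{ij}^{-2}$ comparisons, where $\Delta_{ij}=|P_{ij}-\frac12|$ is the margin of the pair. A good regret bound should not pay this price for pairs whose direction does not matter.

When a Condorcet winner exists, such bounds are well understood [2, 3]. In particular, Saha and Gaillard [4] obtain logarithmic regret that depends only on the winner's margins, together with $O(\sqrt{KT})$ regret in the worst case. The Copeland set also has specialized algorithms [5, 6]. For general tournament solutions, the best guarantee we know of in the literature (see the survey [7]) is Theorem 8 of Ramamohan, Rajkumar and Agarwal [1]. Given a selection procedure that meets two safety conditions, their UCB-TS algorithm has regret at most

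$$C(K,\alpha,\delta)+4\alpha\ln T\,{\sum_{i<j}}'\frac{r(i,j)}{\Delta_{ij}^2},\qquad C(K,\alpha,\delta)=\Big(\frac{(4\alpha-1)K^2}{(2\alpha-1)\delta}\Big)^{1/(2\alpha-1)},\tag{1}$$

with probability at least $1-\delta$. Here $\alpha>\frac12$ is an exploration parameter and $r$ is the pairwise regret. A primed sum omits pairs in which both arms are winners. Every other near tie inflates (1), however far its arms are from winning.

In this work, we determine when this dependence can be removed. Let $d(i)$ be the distance from $\mathbf P$ to the matrices under which arm $i$ is a winner. For every tournament solution, we replace $\Delta_{ij}$ in (1) by a quantity $\Gamma_{ij}\ge\Delta_{ij}$. If a combinatorial parameter of the solution, which we call its *depth*, is infinite, then
$$\Gamma_{ij}=\max\{\Delta_{ij},d(i),d(j)\}.$$
The classical weak superset property implies infinite depth. If the depth is finite, no algorithm achieves these denominators. Table 1 summarizes the results.

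| Result | Target | Regret measure | Regret | Anytime? |
|---|---|---|---|---|
| [1] | Any solution with a safe procedure | Any admissible | $O(\sum' r(i,j)\ln T/\Delta_{ij}^2)$ | ✓ |
| Theorem 4 | Any solution | Any admissible | $O(\sum' r(i,j)\ln T/\Gamma_{ij}^2)$ | ✓ |
| Corollary 5 | Infinite depth | Distance | $\tilde O(K\sqrt T)$ | ✓ |
| Theorem 9 | Depth $\kappa<\infty$, fixed $K$ | Distance | $\tilde\Theta(T^{2^\kappa/(2^{\kappa+1}-1)})$ | × |
| Theorem 12 | Top cycle | Distance | $\tilde\Theta(\sqrt{KT})$ | × |
| Theorem 12 | Uncovered set, Banks set | Distance | $\tilde O(K^{3/4}\sqrt T)$ | × |
| Theorem 13 | Top cycle | Margin | $\tilde\Theta(K^{1/3}T^{2/3})$ | × |
| Theorem 13 | Uncovered set, Banks set | Margin | $\Theta(T)$ | – |

Table 1: Regret bounds for tournament solutions. The first two rows omit terms independent of $T$. The other rows are worst-case over $\mathbf P$. The regret measures are defined in Section 2.

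Several ingredients come from earlier work. The distance $d(i)$ is a bottleneck variant of the margin of victory [8, 9]. Depth is defined by iterating the notion of a possible winner of a partial tournament [10], and infinite depth plays the role that local observability plays in partial monitoring [11]. The exponents in Theorem 9, and the schedule that attains them, are those of batched bandits [12, 13]. Lattimore [14] found the exponent $4/7$ in a partial monitoring game.

## 2 Tournament Solutions, Regret Measures, and Depth

**Dueling Bandits.** We use the model of [1]. Let $\mathcal P_K$ be the set of matrices $\mathbf P\in[0,1]^{K\times K}$ with $P_{ij}+P_{ji}=1$ for all $i,j$ and $P_{ij}\ne\frac12$ for $i\ne j$. On trial $t$ the learner picks arms $i_t,j_t\in[K]$, possibly equal, and observes an independent Bernoulli$(P_{i_tj_t})$ outcome. The tournament $\mathcal T_{\mathbf P}$ has the edge $i\to j$ ("$i$ beats $j$") when $P_{ij}>\frac12$.

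**Tournament Solutions.** A tournament solution $\mathsf S$ assigns a nonempty set of winners to each tournament and commutes with relabeling. We write $\mathsf S(\mathbf P)=\mathsf S(\mathcal T_{\mathbf P})$. The main examples are the following [15, 16].

- The *top cycle* TC consists of the arms with a directed path to every other arm.
- The *uncovered set* UC consists of the arms that no arm covers. Here $i$ covers $j$ if $i$ beats $j$ and everything that $j$ beats.
- The *Banks set* BA consists of the top arms of the maximal acyclic subtournaments.
- The *Copeland set* consists of the arms of largest out-degree.

We have $\mathrm{BA}\subseteq\mathrm{UC}\subseteq\mathrm{TC}$. All four solutions are *Condorcet consistent*: an arm that beats all others is the only winner.

**Regret Measures.** Call $r:[K]^2\to[0,1]$ *admissible* if it is symmetric and vanishes on $\mathsf S(\mathbf P)\times\mathsf S(\mathbf P)$. These are exactly the measures allowed in (1). The measure may depend on $\mathbf P$ and is unknown to the learner. The cumulative regret is $\mathcal R_T=\sum_{t\le T}r(i_t,j_t)$.

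**Definition 1 (Distance to winning).** *The distance to winning of arm $i$ is*
$$d(i)=\inf\{\|\mathbf P-\mathbf Q\|_\infty:\mathbf Q\in\mathcal P_K,\ i\in\mathsf S(\mathbf Q)\},$$
*where the norm is entrywise. We write $D_{ij}=\max\{d(i),d(j)\}$.*

Equivalently, $d(i)$ is the least $\varepsilon$ such that $i$ can be made a winner by reversing pairs of margin at most $\varepsilon$. It is zero exactly for winners. We write $d^{\mathsf S}$ when the solution needs to be named.

The *distance regret* is $r(i,j)=D_{ij}$. Every individual regret that vanishes on winners and is 1-Lipschitz in $\mathbf P$ is at most $d$. Upper bounds on distance regret therefore apply to all such measures.

The concrete measures of [1] charge a non-winner $i$ the largest margin $\Delta_{i^*i}$ over a set of winners $i^*$:

- for TC, all winners;
- for UC, the winners that cover $i$;
- for BA, the top arms of the maximal acyclic subtournaments containing $i$.

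Winners are charged zero. The *margin regret* of a pair is the larger of its two charges. Averaging the two charges instead changes the results by at most a factor of two.

**Depth.** A *partial tournament* $G$ on $[K]$ orients some pairs and leaves the others *open*. A *completion* of $G$ orients the open pairs as well. For $A\subseteq[K]$, let $F_G(A)$ be the set of arms $i$ with the following property: every completion of $G$ can be turned into one in which $i$ wins by reversing only open pairs with both arms in $A$.

**Definition 2 (Core and depth).** *Let $A_0(G)=[K]$ and $A_{\ell+1}(G)=F_G(A_\ell(G))$. The* core *of $G$ is $\bigcap_\ell A_\ell(G)$. The* depth *of $\mathsf S$ on $K$ arms is*
$$\kappa=\min_G\ \sup\{\ell:A_\ell(G)\neq\emptyset\}.$$

The map $F_G$ is monotone, so the sets $A_\ell(G)$ decrease and stabilize within $K$ steps. The core $A$ thus satisfies $F_G(A)=A$. The set $A_1(G)$ consists of the arms that win in some completion, so it is nonempty. Hence either $1\le\kappa\le K-1$, or $\kappa=\infty$ and every core is nonempty.

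To see the purpose of the definition, consider a learner that stops comparing arms outside $A_\ell$. It will never resolve the open pairs that touch them. The arms in $A_{\ell+1}$ are those that remain possible winners however those pairs are oriented.

## 3 A Sharper Regret Bound for Every Tournament Solution

**Algorithm.** We use the UCB-TS template of [1] with a new selection procedure. In an opening round, each pair of distinct arms is compared once. On each later trial $t$, the algorithm forms the matrix $\mathbf U$ with $U_{ii}=\frac12$ and
$$U_{ij}=\frac{W_{ij}}{N_{ij}}+\sqrt{\frac{\alpha\ln t}{N_{ij}}}\qquad(i\neq j).$$
Here $N_{ij}$ counts the earlier comparisons of the pair, and $W_{ij}$ counts those won by $i$. The algorithm then plays the pair that the selection procedure returns on input $\mathbf U$.

The *width* of a pair is $w_{ij}=U_{ij}+U_{ji}-1$, so $w_{ii}=0$. The partial tournament $G(\mathbf U)$ has the edge $i\to j$ when $U_{ji}<\frac12$.

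> **Algorithm 1** SELECT-CORE$(\mathbf U)$
> 1. Let $A$ be the core of $G(\mathbf U)$. If the core is empty, let $A=[K]$.
> 2. If $A$ contains an open pair, return a widest open pair in $A$.
> 3. Otherwise, return $(a,a)$ for any $a\in A$.

**Regret Analysis.** Consider the partial tournaments that have an empty core and have $\mathcal T_{\mathbf P}$ as a completion. Each has an open pair, because the core of $\mathcal T_{\mathbf P}$ is $\mathsf S(\mathbf P)$. Let $\gamma>0$ be the minimum, over these partial tournaments, of the largest margin of an open pair. If there are none, set $\gamma=\infty$. Define
$$\Gamma_{ij}=\max\big\{\Delta_{ij},\ \min\{D_{ij},\gamma\}\big\}.$$
Thus $\Gamma_{ij}\ge\Delta_{ij}$ always, and $\Gamma_{ij}=\max\{\Delta_{ij},d(i),d(j)\}$ when $\mathsf S$ has infinite depth.

One condition replaces the two safety conditions of [1].

**Definition 3 (Strong safety).** *A selection procedure is* strongly safe *w.r.t. $\mathsf S$ if, whenever $\mathbf P\in\mathcal P_K$ satisfies $\mathbf P\le\mathbf U$ entrywise, the pair $(i,j)$ returned on input $\mathbf U$ satisfies $w_{ij}\ge\Gamma_{ij}$.*

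For $i=j$, the condition says that $i$ is a winner. Our main result is the following (proof in Appendix A).

**Theorem 4 (Regret bound for general tournament solutions).** *Let $\mathsf S$ be any tournament solution.*

*(a) SELECT-CORE is strongly safe w.r.t. $\mathsf S$.*

*(b) Let $\mathbf P\in\mathcal P_K$, $\alpha\in(\frac12,1]$ and $\delta\in(0,1]$. Run UCB-TS with a strongly safe procedure. With probability at least $1-\delta$, for all $T$ and all admissible $r$,*
$$\mathcal R_T\le C(K,\alpha,\delta)+4\alpha\ln T\,{\sum_{i<j}}'\frac{r(i,j)}{\Gamma_{ij}^2}.\tag{2}$$
*For $\alpha>1$, the same holds after adding the cost $\sum'_{i<j}r(i,j)$ of the opening round.*

Unlike (1), the theorem does not assume that a suitable selection procedure exists. Under infinite depth it also gives a bound that is uniform in $\mathbf P$.

**Corollary 5 (Margin-free bound).** *Let $\mathsf S$ have infinite depth and let $\alpha>\frac12$. With probability at least $1-\delta$, the distance regret of the same algorithm satisfies, for all $T$,*
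$$\mathcal R_T\le C(K,\alpha,\delta)+K^2+\min\Big\{4\alpha\ln T\,{\sum_{i<j}}'\frac1{D_{ij}},\ \ K\sqrt{8\alpha T\ln T}\Big\}.$$
*For $\alpha=2$, this bound and that of Theorem 4 also hold in expectation, with $2K^{2/3}$ in place of $C(K,\alpha,\delta)$.*

## 4 Algorithms for the Top Cycle, Uncovered Set, Banks Set, and Other Solutions

We first show that a standard axiom implies infinite depth. We then give an efficient procedure for the three solutions emphasized in [1].

### 4.1 Solutions with the Weak Superset Property

A solution has the *weak superset* (or *Aizerman*) property if deleting non-winners creates no new winners:
$$\mathsf S(\mathcal T)\subseteq B\ \Longrightarrow\ \mathsf S(\mathcal T|_B)\subseteq\mathsf S(\mathcal T)$$
for every tournament $\mathcal T$ and every set $B$ of its arms. The top cycle, uncovered set, Banks set, minimal covering set and bipartisan set are all known to have this property [15, 16]. The next result is proved in Appendix B.

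**Theorem 6 (Weak superset property implies infinite depth).** *A tournament solution with the weak superset property has infinite depth for every $K$.*

For these five solutions, then, Corollary 5 applies and (2) holds with $\Gamma_{ij}=\max\{\Delta_{ij},d(i),d(j)\}$.

The gain over (1) can be arbitrarily large. Let $K\ge5$, and let three arms form a cycle and beat all other arms, with all these margins equal to $\frac14$. Give every remaining pair margin $\eta$. For TC, UC and BA, each non-winner has distance and margin regret $\frac14$. The logarithmic term of (1) is then of order $K^2\eta^{-2}\ln T$. That of (2) is $O(K^2\ln T)$ for every $\eta$.

### 4.2 A Polynomial-Time Procedure for the Top Cycle, Uncovered Set, and Banks Set

Computing a core can be expensive. Even membership in the Banks set is NP-complete [17], although one Banks winner can be found greedily [18]. Algorithm 2 builds a greedy chain, as the Banks procedure of [1] does. It also keeps an upper bound $b(i)$ on each arm's distance to winning and scans the arms in that order. It rebuilds the chain until all arms in it are known to be close to winning.

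> **Algorithm 2** SELECT-CHAIN$(\mathbf U)$
> 1. Set $b(i)=\infty$ for all $i\in[K]$.
> 2. Start with an empty list $J$ and scan the arms in nondecreasing order of $b$. Append each arm to $J$ unless a current member of $J$ beats it in $G(\mathbf U)$. Let $a$ be the last arm appended.
> 3. If $J$ contains no open pair, return $(a,a)$.
> 4. Let $\{i,j\}$ be a widest open pair in $J$. If $w_{ij}\ge b(a)$, return $(i,j)$.
> 5. Set $b(a)=w_{ij}$ and go to line 2.

The following is proved in Appendix C.

**Theorem 7 (SELECT-CHAIN is strongly safe).** *SELECT-CHAIN uses $O(K^5)$ operations and is strongly safe w.r.t. BA.*

Since $\mathrm{BA}\subseteq\mathrm{UC}\subseteq\mathrm{TC}$, we have $d^{\mathrm{BA}}\ge d^{\mathrm{UC}}\ge d^{\mathrm{TC}}$. Also, a measure that is admissible for UC or TC is admissible for BA. Theorems 4, 6 and 7 therefore give one algorithm that sharpens Corollaries 10, 12 and 14 of [1] simultaneously.

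**Corollary 8 (Regret bound for TC, UC and BA).** *Run UCB-TS with SELECT-CHAIN and $\alpha\in(\frac12,1]$. With probability at least $1-\delta$, for each $\mathsf S\in\{\mathrm{TC},\mathrm{UC},\mathrm{BA}\}$, each $r$ admissible for $\mathsf S$, and all $T$,*
$$\mathcal R_T\le C(K,\alpha,\delta)+4\alpha\ln T\,{\sum_{i<j}}'\frac{r(i,j)}{\max\{\Delta_{ij},\,d^{\mathrm{BA}}(i),\,d^{\mathrm{BA}}(j)\}^2}.$$

## 5 Lower Bounds and Minimax Rates

Let $\mathfrak R^{\rm dist}_T(\mathsf S)$ be the infimum, over algorithms that may know $T$, of $\sup_{\mathbf P\in\mathcal P_K}\mathbb E[\mathcal R_T]$ under distance regret. Define $\mathfrak R^{\rm marg}_T(\mathsf S)$ in the same way under margin regret.

**Finite Depth.** Depth determines the minimax exponent, and so infinite depth is necessary for the full improvement (proofs in Appendix D).

**Theorem 9 (Minimax regret under finite depth).** *Let $\mathsf S$ have depth $\kappa<\infty$, and let $\beta=2^\kappa/(2^{\kappa+1}-1)$. For all $T\ge2$,*
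$$\frac{T^\beta}{16K^5}\le\mathfrak R_T^{\rm dist}(\mathsf S)\le O\Big(\kappa\,\big(K^2\ln(KT)\big)^{1-\beta}\,T^\beta\Big).$$

**Corollary 10 (Characterization).** *For fixed $K$ and $\mathsf S$, the following are equivalent.*

1. *$\mathsf S$ has infinite depth.*
2. *There are an algorithm and a function $f(T)=T^{o(1)}$ such that, for all $\mathbf P$, $T$ and admissible $r$,*
$$\mathbb E[\mathcal R_T]\le f(T)\Big(1+{\sum_{i<j}}'\frac{r(i,j)}{\max\{\Delta_{ij},d(i),d(j)\}^2}\Big).$$
3. *$\mathfrak R_T^{\rm dist}(\mathsf S)\le T^{1/2+o(1)}$.*

All the exponents $\frac23,\frac47,\frac8{15},\dots$ occur (proof in Appendix E).

**Proposition 11 (Solutions of finite depth).** *The Copeland set has depth 1 for every $K\ge6$. For each $k\ge1$ and all sufficiently large $K$, some Condorcet consistent solution has depth exactly $k$.*

**Dependence on the Number of Arms.** For the three solutions of Section 4.2, the factor $K$ in Corollary 5 can be reduced when the horizon is known (proof in Appendix F).

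**Theorem 12 (Distance regret for TC, UC and BA).** *Let $T\ge K\ge6$. Each of the three solutions has $\mathfrak R_T^{\rm dist}\ge\sqrt{KT}/18$. Moreover,*
$$\mathfrak R_T^{\rm dist}(\mathrm{TC})=O\big(\sqrt{KT\ln T}\big),\qquad \mathfrak R_T^{\rm dist}(\mathrm{UC})\le\mathfrak R_T^{\rm dist}(\mathrm{BA})=O\big(K^{3/4}\sqrt{T\ln T}\big).$$

**Margin Regret.** One might hope to use the margin regrets of the two arms in the denominators of (2), in place of their distances. That would give $\tilde O(\sqrt T)$ margin regret, which the next result rules out (proof in Appendix G).

**Theorem 13 (Margin regret for TC, UC and BA).** *Let $T\ge K\ge6$. Then*
$$\tfrac1{31}K^{1/3}T^{2/3}\le\mathfrak R_T^{\rm marg}(\mathrm{TC})\le O\big((K\ln T)^{1/3}T^{2/3}\big),$$
*while $\mathfrak R_T^{\rm marg}(\mathrm{UC})$ and $\mathfrak R_T^{\rm marg}(\mathrm{BA})$ are both at least $T/16$.*

Margin regret reduces to the usual Condorcet regret when a Condorcet winner exists. Dropping that assumption thus raises the minimax rate for the top cycle from $\sqrt{KT}$ to $K^{1/3}T^{2/3}$, the rate also known for adversarial Borda regret [19].

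## 6 Conclusion

We have strengthened the regret bound of [1] and extended it to every tournament solution. A near tie is harmless whenever one of its arms is far from winning, and this can be guaranteed exactly for the solutions of infinite depth. These include every solution with the weak superset property, but not the Copeland set.

The dependence on $K$ is not fully settled here. The bound (2) can still have order $K^2$ terms. Our minimax rates for the top cycle are tight in both $K$ and $T$ up to logarithms, but for the uncovered and Banks sets we only place the distance regret between $K^{1/2}\sqrt T$ and $K^{3/4}\sqrt{T\ln T}$. Which power of $K$ is correct, and can an efficient anytime algorithm attain it?

## A Proofs of Theorem 4 and Corollary 5

We need the following lemma of Zoghi et al. [2], whose short proof we include.

**Lemma 14.** *Let $C=C(K,\alpha,\delta)$. With probability at least $1-\delta$, we have $\mathbf P\le\mathbf U$ on every trial $t>C$ after the opening round.*

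PROOF. Draw each pair's sequence of outcomes in advance. Suppose $U_{ij}<P_{ij}$ on a trial $t>C$ with $N_{ij}=n\le t$. Then the mean of the first $n$ outcomes is below $P_{ij}$ by more than $\sqrt{\alpha\ln(\max\{n,C\})/n}$. By Hoeffding's inequality, this has probability at most $\max\{n,C\}^{-2\alpha}$. Summing over ordered pairs and over $n$ gives at most
$$K^2\int_0^\infty\max\{x,C\}^{-2\alpha}\,dx=\frac{2\alpha K^2}{2\alpha-1}\,C^{1-2\alpha}=\frac{2\alpha}{4\alpha-1}\,\delta\le\delta.\qquad\square$$

If $\mathbf P\le\mathbf U$, then $\mathcal T_{\mathbf P}$ is a completion of $G(\mathbf U)$. For an open pair, one of $U_{ij},U_{ji}$ is at least $\frac12+\Delta_{ij}$ and the other is at least $\frac12$. Hence, as observed in [1],
$$\Delta_{ij}\le w_{ij}\quad\text{for every open pair }\{i,j\}.\tag{3}$$

PROOF OF THEOREM 4. (a) Let $\mathbf P\le\mathbf U$ and $G=G(\mathbf U)$, and let $(i,j)$ be the returned pair. It is either open or has $i=j$, so $w_{ij}\ge\Delta_{ij}$.

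Suppose the core $A$ is nonempty, and take any $a\in A=F_G(A)$. Starting from $\mathcal T_{\mathbf P}$, we can make $a$ a winner by reversing open pairs inside $A$. By (3) and line 2, all such pairs have margin at most $w_{ij}$. If there are none, $a$ is already a winner. In both cases $d(a)\le w_{ij}$. Since $i,j\in A$, we get $w_{ij}\ge D_{ij}$.

Suppose the core is empty. By the definition of $\gamma$, some open pair has margin at least $\gamma$. The procedure returns a widest open pair in $[K]$, so (3) gives $w_{ij}\ge\gamma$.

In both cases $w_{ij}\ge\Gamma_{ij}$.

(b) We count comparisons as in [1], on the event of Lemma 14. Trials $t\le C$ cost at most $C$ in total. If $\alpha\le1$, then $C\ge K^2$, so these trials include the opening round. Otherwise the opening round costs at most a further $\sum'_{i<j}r(i,j)$.

Strong safety applies on every remaining trial. If $(i,i)$ is played, then $\Gamma_{ii}=0$, so $i$ is a winner and the trial costs nothing. If distinct arms $i,j$ are played on a trial $t\le T$, then
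$$\Gamma_{ij}\le w_{ij}\le2\sqrt{\alpha\ln T/N_{ij}}.\tag{4}$$
Thus $1\le N_{ij}\le4\alpha\ln T/\Gamma_{ij}^2$. Each play increases $N_{ij}$ by one, so the pair is played on at most $4\alpha\ln T/\Gamma_{ij}^2$ of the remaining trials. Multiplying by $r(i,j)$ and summing gives (2). $\square$

PROOF OF COROLLARY 5. The first term of the minimum follows from Theorem 4, since $r(i,j)=D_{ij}\le\Gamma_{ij}$. For the second, let $n_{ij}$ be the number of plays of $\{i,j\}$ up to trial $T$. By (4) and Cauchy–Schwarz, the trials after $C$ and after the opening round cost at most
$$\sum_{i<j}\sum_{n=1}^{n_{ij}}2\sqrt{\frac{\alpha\ln T}{n}}\le4\sqrt{\alpha\ln T}\sum_{i<j}\sqrt{n_{ij}}\le K\sqrt{8\alpha T\ln T}.$$

The algorithm does not depend on $\delta$, so both high-probability bounds can be integrated over $\delta$. For $\alpha=2$ we have $\int_0^1C(K,2,\delta)\,d\delta=\frac32(7K^2/3)^{1/3}\le2K^{2/3}$. $\square$

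## B Proof of Theorem 6

PROOF. Fix $G$. Let $B_0=[K]$ and $B_{\ell+1}=\bigcup_{\mathcal T}\mathsf S(\mathcal T|_{B_\ell})$, where $\mathcal T$ ranges over the completions of $G$. These sets are nonempty and decreasing, so they stabilize at some $B\ne\emptyset$.

For each completion $\mathcal T$ we have $\mathsf S(\mathcal T|_{B_\ell})\subseteq B_{\ell+1}\subseteq B_\ell$. The weak superset property gives $\mathsf S(\mathcal T|_{B_{\ell+1}})\subseteq\mathsf S(\mathcal T|_{B_\ell})$. By induction, $\mathsf S(\mathcal T|_B)\subseteq\mathsf S(\mathcal T)$.

Now let $i\in B$. Since the sequence has stabilized, some completion $\mathcal T'$ has $i\in\mathsf S(\mathcal T'|_B)$. Given any completion, reorient its open pairs inside $B$ to agree with $\mathcal T'$. The result $\mathcal T''$ is a completion with $i\in\mathsf S(\mathcal T''|_B)\subseteq\mathsf S(\mathcal T'')$.

Thus $B\subseteq F_G(B)$. By monotonicity of $F_G$, we get $B\subseteq A_\ell(G)$ for all $\ell$. $\square$

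## C Proof of Theorem 7

We use a standard fact about the Banks set.

**Lemma 15.** *Let $J$ be a nonempty acyclic set of arms. If no arm beats every member of $J$, then the top arm of $J$ is a Banks winner.*

PROOF. Extend $J$ to a maximal acyclic set. If the top arm of this set were outside $J$, it would beat all of $J$. So it is the top arm of $J$. $\square$

PROOF OF THEOREM 7. Each execution of line 5 strictly lowers some $b(a)$ to one of at most $\binom K2$ widths. So line 2 is executed $O(K^3)$ times, and each pass takes $O(K^2)$ operations.

Let $\mathbf P\le\mathbf U$, and consider one pass. Let $w$ be the largest width of an open pair in $J$, with $w=0$ if there is none. In $G(\mathbf U)$, each pair in $J$ is either open or directed from the later arm to the earlier one.

Modify $\mathcal T_{\mathbf P}$ by directing every open pair in $J$ from the later arm to the earlier one. By (3), this reverses only pairs of margin at most $w$. Now $J$ is acyclic with top arm $a$. Each arm outside $J$ loses to a member of $J$ along an edge of $G(\mathbf U)$, and these edges are unchanged. By Lemma 15,
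$$d^{\mathrm{BA}}(a)\le w.$$

It follows that line 5 preserves the invariant $d^{\mathrm{BA}}\le b$, and that an arm returned in line 3 is a Banks winner. Suppose line 4 returns $(i,j)$. The scanning order gives $b(i),b(j)\le b(a)\le w_{ij}$. Together with the invariant and (3), this gives
$$w_{ij}\ge\max\{\Delta_{ij},d^{\mathrm{BA}}(i),d^{\mathrm{BA}}(j)\}.\qquad\square$$

## D Proofs of Theorem 9 and Corollary 10

### D.1 Tools

These tools are also used in Appendices F and G.

**Tests.** Let $L=\ln(2K^3T^2)$. For $\varepsilon\in(0,1]$, an *$\varepsilon$-test* of a pair makes $\lceil2L/\varepsilon^2\rceil\le3L/\varepsilon^2$ fresh comparisons. If one arm wins more than a fraction $\frac12+\frac\varepsilon2$ of them, the test orients the pair in its favor. Otherwise the test is undecided.

A test is *accurate* if the empirical frequency is within $\varepsilon/2$ of the true probability. An accurate test never orients a pair wrongly, and it is undecided only if the margin is at most $\varepsilon$. By Hoeffding's inequality, a test is inaccurate with probability at most $2e^{-L}=1/(K^3T^2)$.

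Each algorithm below uses at most $K^3T$ tests. So all tests are accurate with probability at least $1-1/T$, and the complementary event adds at most 1 to the expected regret. In the analysis we let algorithms run past trial $T$ when needed, which can only increase the regret.

**Ties.** The lower bounds use matrices with exact ties. To *break* the ties, give each tied pair margin $\eta$ in a prescribed direction. For fixed $T$, the law of a run is continuous in the matrix. Hence a bound on expected play counts that holds for all small $\eta>0$ also holds under the tied matrix. Throughout, $N_i$ denotes the number of trials involving arm $i$.

**Lemma 16 (Change of measure).** *Suppose $\mathbf P$ and $\mathbf Q$ differ only on a set $E$ of pairs, which are tied in $\mathbf P$ and have margin $\varepsilon\le\frac14$ in $\mathbf Q$. Let $N_E$ count the comparisons of pairs in $E$. For any algorithm, possibly stopped early, the laws of the two runs have total variation distance at most $\varepsilon\sqrt{2\,\mathbb E_{\mathbf P}[N_E]}$.*

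PROOF. Each comparison in $E$ contributes relative entropy $-\frac12\ln(1-4\varepsilon^2)\le4\varepsilon^2$. Apply the chain rule and Pinsker's inequality. $\square$

### D.2 Upper Bound in Theorem 9

PROOF. Let $x=(T/(K^2L))^\beta$. If $x<1$, the claim follows from $\mathcal R_T\le T$. Otherwise put $\varepsilon_\ell=x^{-(1-2^{-\ell})}$. Then
$$\varepsilon_0=1,\qquad \varepsilon_{\ell-1}/\varepsilon_\ell^2=x,\qquad T\varepsilon_\kappa=K^2Lx.$$

Start with $B_0=[K]$ and all pairs open. In stage $\ell=1,\dots,\kappa$, apply an $\varepsilon_\ell$-test to every open pair in $B_{\ell-1}$. Let $G_\ell$ record all orientations found so far, and set
$$B_\ell=B_{\ell-1}\cap F_{G_\ell}(B_{\ell-1}).$$
After stage $\kappa$, play $(a,a)$ for some $a\in B_\kappa$.

We first check that $B_\kappa\ne\emptyset$. Let $G=G_\kappa$. It extends $G_\ell$ only on pairs inside $B_{\ell-1}$. So any completion of $G_\ell$ can be turned into a completion of $G$ by reversing $G_\ell$-open pairs inside $B_{\ell-1}$. This shows that $F_G(B_{\ell-1})\subseteq F_{G_\ell}(B_{\ell-1})$. If $A_{\ell-1}(G)\subseteq B_{\ell-1}$, it follows that
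$$A_\ell(G)\subseteq B_{\ell-1}\cap F_G(B_{\ell-1})\subseteq B_\ell.$$
By induction, $B_\kappa\supseteq A_\kappa(G)$, which is nonempty by the definition of $\kappa$.

Suppose all tests are accurate. Then $\mathcal T_{\mathbf P}$ completes $G_\ell$, and every $G_\ell$-open pair in $B_{\ell-1}$ has margin at most $\varepsilon_\ell$. Hence $d\le\varepsilon_\ell$ on $B_\ell$. The expected regret is therefore at most
$$\sum_{\ell=1}^\kappa\binom K2\frac{3L\varepsilon_{\ell-1}}{\varepsilon_\ell^2}+T\varepsilon_\kappa+1=O(\kappa K^2Lx),$$
which is the claimed bound. $\square$

### D.3 Lower Bound in Theorem 9

PROOF. Fix $G$ with $A_{\kappa+1}(G)=\emptyset$, and write $A_\ell=A_\ell(G)$. Let $\mathbf P^0$ have margin $\frac14$ along the edges of $G$ and ties on its open pairs.

Consider an algorithm whose expected regret is at most $R$ on every matrix in $\mathcal P_K$. Set
$$\theta=\frac1{4K^2},\qquad y=\max\{1,KR/\theta^2\},\qquad n_0=1,\qquad n_{\ell+1}=y\sqrt{n_\ell}.$$
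Let $M_\ell$ count the trials involving an arm outside $A_\ell$. Then $M_0=0$ and $M_{\kappa+1}=T$. We claim that, for $0\le\ell\le\kappa$,
$$\Pr\nolimits_{\mathbf P^0}(M_{\ell+1}>n_{\ell+1})\le\Pr\nolimits_{\mathbf P^0}(M_\ell>n_\ell)+3K\theta.\tag{5}$$

Fix $i\notin A_{\ell+1}$. By definition, there is a completion $\mathcal T$ of $G$ in which $i$ cannot be made a winner by reversing open pairs inside $A_\ell$. Let $\varepsilon=\theta/\sqrt{n_\ell}\le\frac14$. Obtain $\mathbf Q$ from $\mathbf P^0$ by giving each open pair not contained in $A_\ell$ margin $\varepsilon$, directed as in $\mathcal T$.

If the remaining ties are broken as in $\mathcal T$, then $d(i)\ge\varepsilon$. Hence $\mathbb E_{\mathbf Q}[N_i]\le R/\varepsilon$, and Markov's inequality gives
$$\Pr\nolimits_{\mathbf Q}(N_i>n_{\ell+1}/K)\le\frac{KR}{\varepsilon n_{\ell+1}}=\frac{KR}{\theta y}\le\theta.$$

Stop the run just before the number of trials involving an arm outside $A_\ell$ would exceed $n_\ell$. (A similar stopping argument appears in [14].) By Lemma 16, the stopped runs under $\mathbf P^0$ and $\mathbf Q$ are within total variation distance $\varepsilon\sqrt{2n_\ell}\le2\theta$.

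The event $\{N_i>n_{\ell+1}/K,\ M_\ell\le n_\ell\}$ is determined by the stopped run. Its probability under $\mathbf P^0$ is therefore at most $3\theta$. Since $M_{\ell+1}\le\sum_{i\notin A_{\ell+1}}N_i$, a union bound proves (5).

Summing (5) and using $\kappa+1\le K$ gives $\Pr_{\mathbf P^0}(M_{\kappa+1}>n_{\kappa+1})\le\frac34$. But $M_{\kappa+1}=T$ always, so
$$T\le n_{\kappa+1}=y^{2-2^{-\kappa}}=y^{1/\beta}.$$
Since $T\ge2$, we have $y>1$. Thus $16K^5R=y\ge T^\beta$. $\square$

### D.4 Proof of Corollary 10

PROOF. Statement 1 implies statement 2 by the in-expectation form of Theorem 4.

Given statement 2, apply it to the admissible measure $r(i,j)=D_{ij}\mathbf 1(D_{ij}>T^{-1/2})$. This shows that the expected distance regret is at most $\sqrt T+f(T)(1+K^2\sqrt T)$, which gives statement 3.

Statement 3 implies statement 1 by Theorem 9, since $\beta>\frac12$ for finite $\kappa$. $\square$

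## E Proof of Proposition 11

PROOF. **The Copeland set.** Take six arms $x,y,z,p,q,s$ with edges
$$x\to y,q,s;\qquad y\to p,q,s;\qquad p\to x,q,z;\qquad q\to s,z;\qquad s\to p,z.$$
Let these six beat all other arms, and orient the pairs among the other arms arbitrarily. Only $\{x,z\}$ and $\{y,z\}$ are open.

Within the six arms, $x$ and $y$ have out-degree 3 or 4, $p$ has out-degree 3, and $q,s,z$ have out-degree at most 2. So $z\notin A_1$, and $A_1$ contains no open pair. Hence $A_2$ consists of the arms that win in every completion. But $x$ is the only winner in one completion, and $y$ is the only winner in another. Thus $A_2=\emptyset$.

**Depth $k$.** For large $K$ there is a tournament $\mathcal T_0$ on $[K]$ with two properties:

(i) every nontrivial relabeling of $\mathcal T_0$ differs from it on more than $2k+1$ pairs;

(ii) $\mathcal T_0$ remains strongly connected after any $k+1$ or fewer reversals.

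Indeed, a uniformly random tournament has both with probability tending to one. For (ii), with high probability each ordered pair of arms is joined by more than $k+1$ paths of length two, and these paths are edge-disjoint.

For (i) we argue as in [20]. A permutation $\pi$ that moves $m\ge2$ arms moves at least $m(K-2)/2$ unordered pairs. Its cycles on these pairs contain at least $n=m(K-2)/6$ disjoint couples $(e,\pi e)$. Each couple independently produces a disagreement with probability $\frac12$. So there are fewer than $n/4$ disagreements with probability at most $e^{-n/8}$. Finally, $\sum_{m\ge2}K^me^{-m(K-2)/48}\to0$.

Choose disjoint pairs $e_\ell=\{u_\ell,v_\ell\}$ for $\ell=0,\dots,k$. For $\sigma=(\sigma_1,\dots,\sigma_k)\in\{0,1\}^k$, let $\mathcal T_\sigma$ be $\mathcal T_0$ with $e_{\ell-1}$ reversed whenever $\sigma_\ell=1$. Define
$$\mathsf S(\mathcal T_\sigma)=\{u_\ell:\sigma_\ell=0\}\cup\{v_\ell:\sigma_\ell=1\}.$$
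Call the relabelings of these tournaments *special*. Extend $\mathsf S$ to them by relabeling, and let $\mathsf S=\mathrm{TC}$ on all other tournaments.

By (i), special tournaments obtained from different permutations differ on at least two pairs, so $\mathsf S$ is well defined. By (ii), no special tournament has a Condorcet winner, so $\mathsf S$ is Condorcet consistent.

Now fix a partial tournament $G$. Its completions are connected under single reversals. There are three cases.

- *No completion is special.* Then the core is the same as for TC, and it is nonempty by Theorem 6.
- *Some but not all completions are special.* Then a non-special completion is one reversal away from a special one. By (ii), all arms win in it. So $A_1=A_0$ and the core is $[K]$.
- *All completions are special.* Then they come from a single permutation, which we may take to be the identity. Only $e_0,\dots,e_{k-1}$ can be open. If some $e_{\ell-1}$ with $1\le\ell\le k$ is not open, then $u_\ell$ or $v_\ell$ wins in every completion and lies in the core. If all $k$ pairs are open, induction gives $A_\ell=e_\ell\cup\dots\cup e_k$ for $1\le\ell\le k$, and $A_{k+1}=\emptyset$.

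The last situation occurs, so the depth is exactly $k$. $\square$

## F Proof of Theorem 12

PROOF. Since $T\ge K$, we have $L=O(\ln T)$.

**Lower bound.** This is the usual argument with one hidden good arm. Let $\mathbf P^0$ be tied everywhere, and choose $b$ with $\mathbb E_{\mathbf P^0}[N_b]\le2T/K\le T/3$. Obtain $\mathbf Q$ by letting $b$ beat all other arms with margin $\varepsilon=\frac16\sqrt{K/T}$.

By Lemma 16, the two runs are within total variation distance $\frac13$, so $\mathbb E_{\mathbf Q}[N_b]\le2T/3$. However the remaining ties are broken, Condorcet consistency gives $d(i)\ge\varepsilon$ for $i\ne b$. The worst-case regret is therefore at least $\varepsilon T/3=\sqrt{KT}/18$.

**Top cycle.** Let $B_0=[K]$. Stage $\ell=1,\dots,m$ makes two passes over $B_{\ell-1}$, using $2^{-\ell}$-tests.

1. Start with any arm as champion and test the current champion against each other arm in turn. The challenger becomes champion if the test is oriented in its favor. Let $c$ be the final champion.
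2. Test $c$ against every other arm. Obtain $B_\ell$ by deleting the arms whose test is oriented in favor of $c$.

After stage $m$, play $(a,a)$ for some $a\in B_m$.

Suppose all tests are accurate. Each deleted arm loses to an arm that survives the stage. By induction, every arm is reachable from $B_\ell$ in $\mathcal T_{\mathbf P}$.

Let $H_\ell$ be the digraph with edges $\{(i,j):P_{ij}\ge\frac12-2^{-\ell}\}$, which contains $\mathcal T_{\mathbf P}$. By the first pass, $c$ reaches all of $B_{\ell-1}$ in $H_\ell$, and hence all arms. By the second pass, every $i\in B_\ell$ reaches $c$ in $H_\ell$. So $H_\ell$ has a spanning out-tree rooted at $i$. Imposing this tree on $\mathcal T_{\mathbf P}$ puts $i$ in the top cycle and reverses only margins at most $2^{-\ell}$.

Thus $d\le2^{-\ell}$ on $B_\ell$, and the expected regret is at most
$$\sum_{\ell=1}^m2K\cdot3L4^\ell\cdot2^{1-\ell}+T2^{-m}+1=O(KL2^m+T2^{-m}).$$
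Take $2^m$ within a factor of two of $\sqrt{T/(KL)}$. If $T<KL$, use $\mathcal R_T\le T$ instead.

**Uncovered set and Banks set.** Since $d^{\mathrm{UC}}\le d^{\mathrm{BA}}$, it suffices to treat BA. Let $\varepsilon=K^{3/4}\sqrt{L/T}$. We may assume $\varepsilon\le1$, as otherwise $\mathcal R_T\le T$ suffices. Let $m\ge0$ be the least integer with $2^{-m}\le\sqrt K\varepsilon$.

Start with $B_0=[K]$ and all pairs open. In stage $\ell=1,\dots,m$, apply a $2^{-\ell}$-test to every open pair in $B_{\ell-1}$. Let $G_\ell$ record the orientations found so far, and let $B_\ell=\bigcup_{\mathcal T}\mathrm{BA}(\mathcal T|_{B_{\ell-1}})$ over the completions of $G_\ell$.

A completion of $G_\ell$ also completes $G_1,\dots,G_{\ell-1}$. As in Appendix B, the weak superset property therefore gives
$$\mathrm{BA}(\mathcal T|_{B_\ell})\subseteq\mathrm{BA}(\mathcal T|_{B_{\ell-1}})\subseteq\mathrm{BA}(\mathcal T)\quad\text{for every completion }\mathcal T\text{ of }G_\ell.\tag{6}$$
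If all tests are accurate, (6) shows that any arm of $B_\ell$ can be made a winner by reversing only open pairs in $B_{\ell-1}$. So $d\le2^{-\ell}$ on $B_\ell$.

Next we use random pivots, as in algorithms for finding uncovered vertices [21, 22]. Define a tournament $\mathcal T'$ on $B_m$ by keeping the known orientations and deciding each open pair by an $\varepsilon$-test. An undecided test is settled in favor of the smaller index. For the analysis these tests are drawn in advance, but each is played only when its pair is queried.

Set $X=B_m$. While $X\neq\emptyset$, pick a uniformly random pivot in $X$, query it against the rest of $X$, and keep only the arms that beat it in $\mathcal T'$. Then play the last pivot against itself.

Each step at least halves $|X|$ in expectation, so at most $2K$ tests are played in expectation. By Lemma 15, the last pivot is in $\mathrm{BA}(\mathcal T')$. If all tests are accurate, $\mathcal T'$ differs from $\mathcal T_{\mathbf P}|_{B_m}$ only on margins at most $\varepsilon$. By (6), or directly if $m=0$, the last pivot then has $d\le\varepsilon$.

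The expected regret is at most
$$\sum_{\ell=1}^m\binom K23L4^\ell\,2^{1-\ell}+\frac{6KL\,2^{-m}}{\varepsilon^2}+T\varepsilon+1=O\Big(\frac{K^{3/2}L}{\varepsilon}+T\varepsilon\Big).$$
Here we used $2^m<2/(\sqrt K\varepsilon)$ when $m\ge1$. The right side is $O(K^{3/4}\sqrt{TL})$. $\square$

## G Proof of Theorem 13

PROOF. **Upper bound for the top cycle.** Let $x=(KL/T)^{1/3}$. If $x>\frac12$, use $\mathcal R_T\le T$. Otherwise choose $\varepsilon=2^{-m}\in[x,2x)$ with $m\ge1$. Let $M=K/\varepsilon$, which is an integer at most $T$, and let $h=\lceil T/M\rceil$.

Start with any arm as champion and run $M$ epochs. An epoch with champion $a$ proceeds as follows.

1. Play $(a,a)$ for $h$ trials.
2. Draw $j$ uniformly from $[K]$. Independently draw $\ell\in\{1,\dots,m\}$, with probability $2^{-\ell}$ for $\ell<m$ and $2^{1-m}$ for $\ell=m$.
3. If $j\ne a$, apply a $2^{-\ell}$-test to $\{a,j\}$. If it is oriented in favor of $j$, make $j$ the champion.

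The expected number of trials spent on tests is at most $M\sum_{\ell\le m}2^{1-\ell}\cdot3L4^\ell\le12KL/\varepsilon^2$.

Let $\rho_s$ be the margin regret of the champion in epoch $s$. If $\rho_s>\varepsilon$, fix an arm $j^*\in\mathrm{TC}(\mathbf P)$ that beats the champion with margin $\rho_s$. Let $\ell^*\le m$ be the least integer with $2^{-\ell^*}<\rho_s$. Call such an epoch *lucky* if it draws $(j^*,\ell^*)$. Given the past, this has probability at least $\rho_s/(2K)$.

If all tests are accurate, a lucky epoch moves the champion into the top cycle. It then stays there, because no outside arm beats a member. So at most one epoch is lucky, and the expected number of lucky epochs is at most $1+M/T\le2$. Therefore
$$\mathbb E\Big[\sum_{s\le M}\rho_s\mathbf 1(\rho_s>\varepsilon)\Big]\le4K.$$
The expected regret is at most $12KL/\varepsilon^2+h(M\varepsilon+4K)=O(xT+K)=O(xT)$.

**Lower bound for the top cycle.** Split the arms into sets $V_1,V_2$, each of size at least $\lfloor K/2\rfloor$. Choose distinct $c_s,e_s\in V_s$, and let $B_s=V_s\setminus\{c_s,e_s\}$. For $K\ge6$ we have $|B_s|\ge K/7$. In $\mathbf P^0$, let $c_s$ beat every arm of $B_s$ with margin $\frac14$, for $s=1,2$. Let all other pairs be tied.

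Consider an algorithm with worst-case expected regret $R$. Break the ties so that $\{c_1,c_2,e_1\}$ is a cycle that beats all other arms. Then every arm of $B_1\cup B_2$ has margin regret $\frac14$. A trial involves at most two of them, so
$$\sum_{b\in B_1\cup B_2}\mathbb E_{\mathbf P^0}[N_b]\le8R.$$
Choose $s$ such that, under $\mathbf P^0$, the expected number of trials with $i_t\notin V_s$ is at least $T/2$. Then choose $b\in B_s$ with $\mathbb E_{\mathbf P^0}[N_b]\le56R/K$.

Obtain $\mathbf Q$ from $\mathbf P^0$ by letting $b$ beat every arm outside $\{c_s,b,e_s\}$ with margin
$$\varepsilon=\tfrac14\min\big\{1,\sqrt{K/(112R)}\big\}.$$
Break the ties of $\mathbf Q$ so that $b\to e_s\to c_s$, and so that $c_s$ and $e_s$ beat every arm outside $\{c_s,b,e_s\}$. This triple is then the top cycle, and every arm outside $V_s$ has margin regret at least $\varepsilon$.

By Lemma 16, the runs under $\mathbf P^0$ and $\mathbf Q$ are within total variation distance $\frac14$. So under $\mathbf Q$, the expected number of trials with $i_t\notin V_s$ is at least $T/4$. This gives $R\ge\varepsilon T/4$. Hence either $R\ge T/16$ or $R^{3/2}\ge T\sqrt K/(16\sqrt{112})$. Since $T\ge K$, both cases imply $R\ge K^{1/3}T^{2/3}/31$.

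**Uncovered set and Banks set.** In $\mathbf P^0$, let $1\to2\to3\to4\to1$, and let these four arms beat all others, with all these margins equal to $\frac14$. Leave the remaining pairs tied.

Break the ties so that $1\to3$ and $2\to4$. Then arm 2 is uncovered and covers arm 3. Arm 2 is also the top of every maximal acyclic set containing $\{2,3,4\}$, since no arm beats all three. So arm 3 has margin regret $\frac14$ for both UC and BA. The same is true of every arm outside the cycle.

Rotating this construction gives four ways to break the ties of the same matrix $\mathbf P^0$. Every arm has margin regret $\frac14$ in at least one of them. So for one of the four, the expected number of trials under $\mathbf P^0$ on which $i_t$ has margin regret $\frac14$ is at least $T/4$. The worst-case regret is therefore at least $T/16$. $\square$
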